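\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{sublem}[theo]{Sublemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{definition}[theo]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cO}{\mathcal O}
\newcommand{\sS}{\mathsf S}
\newcommand{\sH}{\mathsf H}
\newcommand{\ve}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\p}{\partial}
\newcommand{\bD}{\mathbf D}
\newcommand{\bP}{\mathbf P}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
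\DeclareMathOperator{\Cost}{Cost}

\title[The Maximum Principle under hyperbolic constraints]
{On the Pontryagin Maximum Principle\\ under linear hyperbolic constraints\\ with controlled principal part}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Mayer problems constrained by a quadratic hyperbolic Lagrangian on a torus of dimension $d\ge2$. The data are smooth, a smooth scalar control enters the leading coefficients, and the cost is an integral of the final displacement. Under a non-degeneracy condition, which holds for scalar waves and for isotropic elastic media with modulated stiffness, the Pontryagin function of every optimal control is constant. This is true of local optima for every modulus of continuity weaker than Lipschitz, whereas a uniformly strict maximum condition implies local optimality in the Lipschitz norm.

The same variations give a controllability theorem. Consider a time-independent scalar or isotropic elastic medium with unique continuation from a given point in time $T_o$. In any time $T>2T_o$, an arbitrarily small modulation of the stiffness in an arbitrarily small patch about that point steers any finite set of independent smooth states without rigid part, approximately in energy, to any such targets with the same symplectic brackets. For scalar waves this time and the log-Lipschitz threshold for the smallness of the control are sharp.
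\end{abstract}
\maketitle

\section{Introduction}

In \cite{CGS}, Cardin, Giannotti and Spiro obtained a Pontryagin Maximum Principle (PMP) for ordinary differential constraints of higher order by means of controlled Lagrangians and Stokes' Theorem. They ended with the proposal of doing the same in continuum dynamics, first of all for smooth data, and illustrated it with an elastic continuum driven by a dead load. In that example the control does not reach the principal part of the equation. Here we ask what becomes of the principle when the control acts on the material itself. It turns out that there are arbitrarily small variations of the control which imitate a much larger stress, of either sign. They rule out any strict maximum. In the basic time-independent media they also leave the symplectic form and the rigid motions as the only obstructions to approximate control.

\smallskip
Let $z=(t,s)\in[0,T]\times\T^d$, with $d\ge2$. The evolutions are maps $x(z)\in\R^n$. Their space-time gradients $Dx$ take values in $\E=\R^n\otimes\R^{1+d}$, whose scalar product is denoted by a colon. Our problems are given by the following data.
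\begin{itemize}[leftmargin=12pt]
\item[--] Smooth controls $u(z)$ with values in a compact interval $K$ of positive length. They may be varied on compact subsets of an open set $\cC\subset(0,T)\times\T^d$.
\item[--] A controlled Lagrangian $\frac12(C+uB)Dx:Dx$, where $C(z)$ and $B(z)$ are smooth symmetric endomorphisms of $\E$. It gives the constraint
\begin{equation}\label{eq}
\Div\big((C+uB)Dx\big)=0,
\end{equation}
with fixed smooth Cauchy data at $t=0$. We assume hyperbolicity: for $\omega\in K$ and $r\neq0$, the number $(C+\omega B)(r\otimes\zeta):(r\otimes\zeta)$ is positive if $\zeta=dt$ and negative if $\zeta\ne0$ is spatial.
\item[--] A terminal cost $\Cost(u)=\int_{\T^d}\ell(s,x(T,s))\,ds$, of the kind considered in \cite[\S7.1]{CGS}, with $\ell$ smooth and $\p_x^2\ell$ bounded.
\end{itemize}
Given a control $u_o$ with evolution $x_o$, put $C_o=C+u_oB$ and define the acoustic tensor $Q(z,\zeta)$ by $r'\cdot Qr=C_o(r\otimes\zeta):(r'\otimes\zeta)$. The adjoint state $p$ is the solution of \eqref{eq} for $u=u_o$ with
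\[
p(T)=0,\qquad Q(dt)\,p_t(T)=\p_x\ell(\cdot,x_o(T)).
\]
The {\it Pontryagin function} at $z$ is $\sH_z(\omega)=(C+\omega B)Dx_o:Dp$. The expected form of the PMP says that an optimal $u_o(z)$ maximises $\sH_z$ on $K$, and it suggests that optimal controls should typically be of bang-bang type.

Call a covector $\zeta\neq0$ {\it simple} at $z$ if $\ker Q(z,\zeta)$ is a line $\R r$. Its {\it strain} is $E=r\otimes\zeta$. Its {\it ray vector} $X\in\R^{1+d}$ is the contraction of $r$ with $C_oE$.

\begin{definition}
A point $z$ is {\it responsive} if $B$ has constant non-zero rank near $z$ and the set of simple covectors at $z$ has a connected component on which the $X$ span $\R^{1+d}$ and the $BE$ span the range of $B$.
\end{definition}

If $n=1$, then $E=\zeta$ and $X=C_o\zeta$ run over half cones, so only the condition on the rank of $B$ matters. For the elastic media \eqref{model} below, every point is responsive.

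For a positive non-decreasing function $\mu$ on $(0,1/e]$, let
\[
\|v\|_\mu=\sup|v|+\sup_{0<|z-z'|\le 1/e}\frac{|v(z)-v(z')|}{\mu(|z-z'|)} .
\]
We call $u_o$ {\it $\mu$-optimal} if $\Cost(u)\ge\Cost(u_o)$ for all $K$-valued $u\in u_o+C_c^\infty(\cC)$ with $\|u-u_o\|_\mu$ small enough. A global optimum, or a local one in $L^1$ or $L^\infty$, is $\mu$-optimal for every $\mu$.

\begin{theo}\label{main1}
Let $u_o$ be a smooth control for a problem of the above class.
\begin{itemize}[leftmargin=22pt]
\item[(i)] Suppose that $u_o$ is $\mu$-optimal, where $\mu(h)/h\to\infty$ as $h\to0$. Then at every responsive point $z\in\cC$
\[
BDx_o(z)=0\qquad\text{or}\qquad BDp(z)=0 .
\]
In particular $\sH_z$ is constant on $K$.
\item[(ii)] Suppose that $u_o(z)$ maximises $\sH_z$ for all $z\in\cC$ and that $\inf_\cC|BDx_o:Dp|>0$. Then $u_o$ is $\mu$-optimal for $\mu(h)=h$.
\end{itemize}
\end{theo}

So, in a responsive medium, a uniformly strict extremal is a local minimum for the Lipschitz norm and for no weaker modulus of continuity.

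Our second theorem tells what small controls can achieve. Consider
\begin{equation}\label{model}
\rho(s)\,x_{tt}=\dv\big((1+u(t,s))\,\sS(s)\nabla x\big)
\end{equation}
with smooth $\rho>0$ and $\sS$, in one of two cases. In the {\it scalar} case, $n=1$ and $\sS$ is a positive definite symmetric matrix. In the {\it elastic} case, $n=d$ and $\sS\nabla x=\mathsf l\,(\dv x)I+\mathsf m\,(\nabla x+\nabla x^T)$, with $\mathsf m>0$ and $d\,\mathsf l+2\mathsf m>0$. Let $g$ be the travel time metric of the scalar waves or of the pressure waves, respectively. Pressure waves are simple and their spatial strains $\xi\otimes\xi$ span the symmetric matrices, so all points are responsive in both cases.

No control affects the motion of the centre of mass. We therefore work in the space $\cH$ of states $(x,x_t)\in H^1\times L^2$ with $\int\rho x=\int\rho x_t=0$. The propagator $\Phi_u:\cH\to\cH$ from time $0$ to time $T$ preserves the bracket
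\[
\Omega(x,y)=\int_{\T^d}\rho\,(x_t\cdot y-x\cdot y_t)\,ds .
\]
We fix $s_o\in\T^d$ and a time $T_o$ with the following property.
\begin{itemize}[leftmargin=32pt]
\item[(UC)] For each neighbourhood $U$ of $s_o$, a smooth solution of \eqref{model} with $u=0$ which vanishes on $(0,T_o)\times U$ vanishes identically.
\end{itemize}
In the scalar case (UC) holds with $T_o=2R_o$, where $R_o=\max_s\operatorname{dist}_g(s_o,s)$. This is Tataru's theorem \cite{Ta}; see also \cite[Thm.~1.1]{LL} and the comment following it. Applied to $\dv x$ and $\operatorname{curl}x$, it gives (UC) for homogeneous elastic media, with the shear wave metric in place of $g$.

\begin{theo}\label{main2}
Assume {\rm(UC)} for \eqref{model}. Let $T>2T_o$, let $U$ be any neighbourhood of $s_o$, and suppose that $\mu(h)/(h|\log h|)\to\infty$ as $h\to0$. Let $y_1,\dots,y_N\in\cH$ be smooth and linearly independent, and let $y^*_1,\dots,y^*_N\in\cH$. The following are equivalent.
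\begin{itemize}[leftmargin=22pt]
\item[(a)] There are smooth controls $u_k$, supported in $[0,T]\times U$, such that $\|u_k\|_\mu\to0$ and $\Phi_{u_k}y_i\to y_i^*$ in $\cH$ for every $i$.
\item[(b)] $\Omega(y_i^*,y_j^*)=\Omega(y_i,y_j)$ for all $i,j$.
\end{itemize}
\end{theo}

Thus every linear symplectic map is approximated, on any finite set of smooth states, by a single weakly modulated inclusion. The time does not depend on $N$, on the size of the inclusion or on the size of the control. For $N=1$ condition (b) is void. Hence, starting from a non-zero smooth state, the infimum of any continuous cost on $\cH$ over such controls is its infimum over all of $\cH$. For instance, almost all the energy can be removed by time $T$. In the scalar case the theorem fails for $T<4R_o$ and small $U$, and it fails for $\mu(h)=h|\log h|$ (Proposition \ref{sharp}).

\smallskip
The control of the leading coefficients of hyperbolic equations in space and time was put forward by Lurie \cite{Lu}. Maestre, M\"unch and Pedregal \cite{MMP} relaxed a one-dimensional two-phase problem by Young measures, and Chambolle and Santosa \cite{ChS} damped finitely many modes by a time-dependent sound speed. Optimality conditions for time-independent coefficients with a total variation penalty are in \cite{CKT}. The closest controllability results that we know are those of Pozzoli \cite{Po} and of Beauchard, Perrin and Pozzoli \cite{BPP}. There one state is steered by a potential which is spread over the torus and is not required to be small.

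Our proofs draw on several known ideas. Parametric resonance and its log-Lipschitz threshold go back to Colombini, De Giorgi and Spagnolo \cite{CDS}; see also \cite{CM}. Its use to amplify a weak coupling appears in quantum control \cite{Ge}. We use multiphase geometric optics \cite{La,HMR}, and we produce a prescribed mean stress from oscillations, as in convex integration \cite{Gr,DS}. Prescribing the state and solving algebraically for the control is in the spirit of \cite{Gr,Co}. The main new step is the iteration of \S\ref{iteration}, in which one scalar coefficient governs $N$ solutions at once, subject only to the identities given by Stokes' Theorem.

\begin{rem}
The constraints are linear in the state, the initial data are smooth, and the controllability is approximate. The construction needs at least three families of rays, and we do not treat $d=1$.
\end{rem}

After the preliminaries of \S\ref{prelim}, we state in \S\ref{key} the two lemmas on which both theorems rest. The theorems are deduced in \S\ref{proof1} and \S\ref{proof2}, and the lemmas are proved in \S\ref{lemmas}. Some open questions are collected in \S\ref{last}.

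\section{Preliminaries}\label{prelim}

\subsection{Notational issues}
From now on the reference control is absorbed in $C$, so that $C=C_o$, and a variation of the control is denoted by $v$. We put $P_vx=\Div((C+vB)Dx)$ and $P=P_0$. For $\Sigma\in\E$, the two contractions are written $\Sigma\zeta\in\R^n$ and $r\cdot\Sigma\in\R^{1+d}$. An {\it ensemble} is an $N$-tuple $(x_1,\dots,x_N)$ of solutions. Its {\it combinations} are the $x_{\mathbf c}=\sum c_ix_i$ with $\mathbf c\in S^{N-1}$. A {\it virtual stress} is a smooth compactly supported field with values in the range of $B$. The letter $c$ denotes constants which may change from line to line.

Let $\Omega_t(x,y)$ be the integral over $\{t\}\times\T^d$ of the time component of $y\cdot CDx-x\cdot CDy$. Suppose that $Px=-\Div\sigma$ and $Py=-\Div\sigma'$, with $\sigma,\sigma'$ supported in $t_1<t<t_2$. Stokes' Theorem gives
\begin{equation}\label{stokes}
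\Omega_{t_2}(x,y)-\Omega_{t_1}(x,y)=\int(\sigma:Dy-\sigma':Dx)\,dz .
\end{equation}

Let $\|y(t)\|_e$ be the norm of $(y,y_t)(t)$ in $H^1\times L^2$. Multiplying $P_vy$ by $y_t$ and using G\aa rding's and Gronwall's inequalities, one gets the classical estimate
\begin{equation}\label{energy}
\|y(t)\|_e\le c_1\exp\Big(c_1\int\sup_s|v_t|\,dt\Big)\Big(\|y(t')\|_e+\int\|P_vy\|_{L^2}\,dt\Big).
\end{equation}
The integrals are over the interval between $t'$ and $t$. The estimate holds when $\sup|v|$ is small, with $c_1$ depending only on $C$, $B$ and $T$.

\subsection{Phases at a responsive point}

\begin{lem}\label{phases}
Near a responsive point $z_o$ there are smooth functions $\varphi_a$ and nowhere vanishing $\R^n$-valued maps $r_a$, $1\le a\le M$, with $M\ge3$, such that $\zeta_a=d\varphi_a$, $E_a=r_a\otimes\zeta_a$ and $X_a=r_a\cdot CE_a$ have the following properties.
\begin{itemize}[leftmargin=22pt]
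\item[(1)] $\ker Q(\zeta_a)=\R r_a$, $dt(X_a)\neq0$ and $\Div X_a=0$.
\item[(2)] The $X_a$ span $\R^{1+d}$, the $BE_a$ span the range of $B$, and the numbers $\beta_{ab}=BE_a:E_b$ are non-zero for $a\ne b$.
\item[(3)] $Q(z_o,\sum n_a\zeta_a)$ is invertible if $\mathbf n\in\mathbb Z^M$ has at least two non-zero entries.
\end{itemize}
Given $G\in\E$ with $B(z_o)G\ne0$, we may also require $BE_a:G\neq0$ at $z_o$ for all $a$.
\end{lem}

\begin{proof}
Near a simple covector, the small eigenvalue of $Q$ is smooth in $(z,\zeta)$ and analytic in $\zeta$. Its $\zeta$-gradient is $2X$ when $|r|=1$. As a function of the time component of $\zeta$, the form $r\cdot Q(\zeta)r$ is a quadratic with positive leading coefficient and negative constant term. Its roots are simple, so $dt(X)\ne0$. Thus the simple covectors at $z_o$ form an analytic hypersurface.

Let $Z$ be a small connected open piece of the component in the definition. By analyticity it has the same spanning properties. These imply that none of the analytic functions $BE(\zeta):E(\zeta')$, $\zeta'(X(\zeta))$ and $BE(\zeta):G$ vanishes identically. So for $M$ large, a generic point of $Z^M$ satisfies (2), the last requirement, and $\zeta_b(X_a)\neq0$ for $a\ne b$. Note that $M\ge d+1\ge3$.

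The condition $\zeta_b(X_a)\neq0$ makes $Q(\zeta_a+h\zeta_b)$ invertible for small $h\neq0$. For each $\mathbf n$ in (3), the polynomial $\det Q(\sum n_ah_a\zeta_a)$ in $(h_1,\dots,h_M)$ is therefore non-zero. A generic positive rescaling of the $\zeta_a$ now gives (3). Finally, solve the eikonal equations with these differentials at $z_o$, and rescale each $r_a$ along the rays so that $\Div X_a=0$.
\end{proof}

\section{Two lemmas on resonant variations}\label{key}

Our variations depend on a small parameter $\ve$ and on a frequency $\la\ge\ve^{-3}$. They satisfy
\begin{equation}\label{size}
|v|\le c\,\la^{-1}|\log\ve|,\qquad |Dv|\le c\,|\log\ve| ,
\end{equation}
with $c$ independent of $\ve$ and $\la$. They produce a stress of the much larger size
\[
\kappa=\ve^{-3}/\la .
\]
The first lemma concerns one solution. The extra term $\eta\chi$ will be used to move the control away from the boundary of $K$.

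\begin{lem}\label{one}
Let $Px=0$ with $x$ smooth, and let $z_o$ be a responsive point with $BDx(z_o)\neq0$. Let $\cO$ be a neighbourhood of $z_o$ and let $\chi\in C_c^\infty((0,T)\times\T^d)$. There is a neighbourhood $\cO'$ of $z_o$ such that the following holds for every virtual stress $\sigma$ supported in $\cO'$.

For small $\ve$ and all $\la\ge\ve^{-3}$, $|\eta|\le\ve$, there is $v\in C_c^\infty(\cO)$ satisfying \eqref{size} such that the solution of $P_{\eta\chi+v}x^\ve=0$ with the initial data of $x$ obeys
\[
\|x^\ve\|_{L^2}\le c,\qquad\|Dx^\ve\|_{L^2}\le c\,\ve^{-3},\qquad \kappa^{-1}vBDx^\ve\longrightarrow\sigma .
\]
The norms are taken on $[0,T]\times\T^d$. The limit is in the sense of distributions, as $\ve\to0$, for any choice of $\la(\ve)$ and $\eta(\ve)$.
\end{lem}

The second lemma concerns ensembles and has $\kappa=1$. Fix the objects of Lemma \ref{phases} at $z_o=(t_o,s_o)$, balls $U'\Subset U''\Subset U$ centred at $s_o$, and times $t_0<t_1<t_2$ near $t_o$.

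\begin{definition}
A smooth ensemble is {\it free} if, for every $a$, the $N$ functions $BE_a:Dx_i$ are linearly independent on each integral curve of $X_a$ which starts at time $t_0$ and ends in $\{t_1\}\times\overline{U''}$.

A {\it feedback} is a continuous linear map $x\mapsto\sigma[x]$ from the smooth solutions of $Px=0$ to the virtual stresses supported in a fixed compact subset of $(t_1,t_2)\times U'$. We denote by $\tilde x$ the solution of $P\tilde x=-\Div\sigma[x]$ which equals $x$ for $t\le t_1$. The feedback is {\it reciprocal} if $\Omega_{t_2}(\tilde x,\tilde y)=\Omega_{t_1}(x,y)$ for all $x,y$.
\end{definition}

\begin{lem}\label{many}
Let $z_o$ be responsive and let $N\ge1$. For every sufficiently small $U$ and all $U',U''$ as above, there is $h_o>0$ with the following property.

Let $t_0,t_1,t_2$ be within $h_o$ of $t_o$. Let $(x_1,\dots,x_N)$ be free, and let a reciprocal feedback be given. Then for small $\ve$ there is $v\in C_c^\infty((t_0,t_2)\times U)$ satisfying \eqref{size} with $\la=\ve^{-3}$, such that the solutions of $P_vx_i^\ve=0$ with the data of $x_i$ at $t_0$ obey
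\[
\|(x_i^\ve-\tilde x_i)(t_2)\|_e\longrightarrow0\qquad(\ve\to0).
\]
\end{lem}

By \eqref{size}, these $v$ have $\|v\|_\mu\le o(1)+c\sup_{h\le1/\la}h|\log h|/\mu(h)$. So they tend to $0$ for the moduli of Theorem \ref{main2}.

\begin{rem}
The variations work as follows. Between $t_0$ and $t_1$ they make $x_i$ radiate waves with phases $i\la\varphi_a$ and strain of size $\ve$, so that each member of the ensemble is marked by its own harmonic. After $t_1$, parametric resonance raises this strain to $\ve^{-3}$ at a logarithmic price. An oscillation of $v$ of size $1/\la$ then produces a mean stress of size $\kappa$, separately in each member. Finally the waves are brought back to size $\ve$.
\end{rem}

\section{The proof of Theorem \ref{main1}}\label{proof1}

Let $u-u_o\in C_c^\infty(\cC)$, let $x$ be the evolution for $u$, and put $y=x-x_o$ and $\Theta=(u-u_o)BDx$. Then $Py=-\Div\Theta$, and \eqref{stokes} gives $\int\p_x\ell\cdot y(T)\,ds=-\int\Theta:Dp\,dz$. Hence
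\begin{equation}\label{incr}
\Big|\Cost(u)-\Cost(u_o)+\int\Theta:Dp\,dz\Big|\le c\,\|y(T)\|_{L^2}^2 .
\end{equation}
The same identity holds with any smooth terminal datum in place of $\p_x\ell$. Together with \eqref{energy} for $p$, it shows that $\|y(T)\|_{L^2}\le c\|\Theta\|_{L^2}$.

\subsection{Proof of (i)}
Let $z_o\in\cC$ be responsive, with $BDx_o(z_o)\neq0$. Take $\chi_0\in C_c^\infty(\cC)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on a neighbourhood $\cO$ of $z_o$. Let $\omega_o$ be the midpoint of $K$. Apply Lemma \ref{one} with $\chi=\chi_0(\omega_o-u_o)$, a virtual stress $\sigma$ supported in $\cO'$, and $\eta=c'\la^{-1}|\log\ve|$. Put $u^\ve=u_o+\eta\chi+v$.

On $\cO$ we have $u^\ve=(1-\eta)u_o+\eta(\omega_o+v/\eta)$. Elsewhere $u^\ve$ is a convex combination of $u_o$ and $\omega_o$. By \eqref{size}, $u^\ve$ takes values in $K$ if the constant $c'$ is large enough. Moreover
\[
\|u^\ve-u_o\|_\mu\le c\,|\log\ve|\Big(\la^{-1}+\sup_{h\le1/\la}\frac h{\mu(h)}\Big).
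\]
We choose $\la(\ve)$ so large that this bound and $\kappa|\log\ve|^2$ both tend to $0$.

The corresponding $\Theta^\ve$ satisfies $\|\Theta^\ve\|_{L^2}\le c\kappa|\log\ve|$, so the right side of \eqref{incr} is $o(\kappa)$. Since $\eta/\kappa\to0$ and $x^\ve$ is bounded in $L^2$, we have $\kappa^{-1}\Theta^\ve\to\sigma$ as distributions. Therefore
\[
0\le\lim_{\ve\to0}\frac{\Cost(u^\ve)-\Cost(u_o)}{\kappa}=-\int\sigma:Dp\,dz .
\]
As $\sigma$ may be replaced by $-\sigma$, we conclude that $BDp=0$ on $\cO'$. \qed

\subsection{Proof of (ii)}
Let $v=u-u_o$ have small Lipschitz norm $L$. We have $P_vy=-\Div f$, with $f=vBDx_o$. Write this as a first order system for $y$ and the momentum $\pi=((C+vB)Dy+f)\,dt$.

By \eqref{energy}, the propagators of the homogeneous system are uniformly bounded on $H^1\times L^2$, in both time directions. They preserve $\int(\pi\cdot y'-y\cdot\pi')\,ds$. So they are uniformly bounded on $L^2\times H^{-1}$ by duality, and on $H^{1/2}\times H^{-1/2}$ by interpolation. The source has the form $(va_0,\dv(va_1))$, with $a_0,a_1$ uniformly Lipschitz. Since Lipschitz functions are multipliers of $H^{\pm1/2}$, Duhamel's formula gives
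\[
\Big|\int vBDy:Dp\,dz\Big|+\|y(T)\|^2_{L^2}\le c\int_0^T\|v(t)\|^2_{H^{1/2}}\,dt .
\]
In the Gagliardo integral for $\|v(t)\|^2_{H^{1/2}}$ we may assume by symmetry that $|v(s')|\le|v(s)|$. That integral is then at most
\[
2\int_{\T^d}\int_{\R^d}\frac{\min(2|v(s)|,L|h|)^2}{|h|^{d+1}}\,dh\,ds\le cL\int_{\T^d}|v|\,ds .
\]
The hypothesis gives $-vBDx_o:Dp\ge c_2|v|$ with $c_2>0$. So \eqref{incr} yields $\Cost(u)-\Cost(u_o)\ge(c_2-cL)\|v\|_{L^1}$, which is non-negative for small $L$. \qed

\section{The proof of Theorem \ref{main2}}\label{proof2}

That (a) implies (b) follows from the conservation and continuity of $\Omega$. We prove the converse.

We identify a state with the uncontrolled solution that it generates, from time $0$ for $y_i$ and from time $T$ for $y_i^*$. Once a control has been switched off, a controlled solution is identified with the uncontrolled one with which it then coincides. By {\it rays} we mean those of the scalar or pressure waves. For a control $v$ they are the null geodesics of $g-(1+v)dt^2$.

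We shall use (UC) in the following form:
\begin{equation}\label{uc}
\text{if $x\in\cH$ is smooth and $\sS\nabla x=0$ on $(0,T_o)\times U$, then $x=0$.}
\end{equation}
Indeed, the solution $x_{tt}$ vanishes on that set and hence everywhere. So $\dv\sS\nabla x=0$, and $x$ is constant in space.

Shrinking $U$, we assume that it is a ball centred at $s_o$, whose closure lies in the original neighbourhood and to which Lemma \ref{many} applies. The lemma then applies at every time $t_o$, by translation. We also assume that $T>2T_o+4d_U$, where $d_U$ is the intrinsic $g$-diameter of $U$.

Call a segment of a ray {\it short} if it is carried by a smooth solution of the eikonal equation defined near it. All sufficiently brief segments are short, and shortness is stable under small changes of the ray and of the control. Fix $h\in(0,d_U)$ such that uncontrolled segments of duration at most $h$ are short, and such that
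\begin{itemize}[leftmargin=22pt]
\item[($*$)] a unit speed geodesic leaving a point of $\overline U$ towards the centre (in any direction, if it starts at the centre) lies in $U$ at all times in $(0,h]$.
\end{itemize}
Put $T_1=T_o+3d_U$ and $\tau_1=T_1+h/2$. Then $T-\tau_1>T_o$.

\subsection{Localised symplectic maps}
For a ball $U_1\subset U$, let $\cY_\tau(U_1)$ be the space of uncontrolled solutions with
\[
\rho y(\tau)=\dv\sigma_0,\qquad\rho y_t(\tau)=\dv\sigma_1,
\]
where $\sigma_0,\sigma_1\in C_c^\infty(U_1)$ take values in the range of $\sS$. Positions and velocities range over the same space. So each finite subset of $\cY_\tau(U_1)$ lies in a finite dimensional symplectic subspace $F\subset\cY_\tau(U_1)$. Let $G_\tau(U_1)$ be the union of the groups $\mathrm{Sp}(F)$, each extended by the identity on the $\Omega$-orthogonal complement of $F$. It is a group.

Every $\mathsf g\in G_\tau(U_1)$ comes from a reciprocal feedback. To see this, let $U_1\Subset U'$ and $t_2=\tau$. Given $x$, put $y=\mathsf gx-x\in F$. Then $\rho y=\dv\sigma^y$, where $\sigma^y_{tt}=\sS\nabla y$ and the data $(\sigma_0,\sigma_1)$ of $\sigma^y$ at $\tau$ are chosen linearly in $y$. Let $\chi(t)$ rise from $0$ to $1$ inside $(t_1,t_2)$. Then
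\begin{equation}\label{kick}
\sigma[x]=-(\chi''\sigma^y+2\chi'\sigma_t^y)\qquad\text{gives}\qquad\tilde x=x+\chi y .
\end{equation}
By finite propagation speed, $\sigma[x]$ is supported over $U'$ if $t_2-t_1$ is small, independently of $\mathsf g$. The feedback is reciprocal because $\mathsf g$ is symplectic.

An ensemble is {\it visible} at $\tau$ if none of its combinations is $\Omega$-orthogonal to $\cY_\tau(U)$.

\begin{lem}\label{plan}
Let $Y$ be visible at $\tau_1$ and have the same brackets as $Y^*=(y_i^*)$. Then there are times $\tau_1<\dots<\tau_q=T$, with steps less than $h$, and $\mathsf g_k\in G_{\tau_k}(U)$, such that $Y_k=\mathsf g_k\cdots\mathsf g_1Y$ is visible at $\tau_k$ for every $k$, and $Y_q$ is as close to $Y^*$ as we wish.
\end{lem}

\begin{proof}
We first show how to correct brackets. Let $F$ be a symplectic subspace of dimension $4N$, let $(y_i')$ be any ensemble and let $b$ be an antisymmetric matrix. Identify $F$ with $\mathbb C^{2N}$. The Hermitian complement of the symplectic projections of the $y_i'$ has complex dimension at least $N$. So it contains unit vectors $e_i,e_i^*$, $1\le i\le N$, whose only non-zero brackets are $\Omega(e_i,e_i^*)=1$, and which are $\Omega$-orthogonal to all $y'_j$. For $\gamma>0$ put
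\begin{equation}\label{corr}
W_i=\gamma e_i-\frac1{2\gamma}\sum_jb_{ij}e_j^* .
\end{equation}
Adding $W$ increases the brackets by $b$, and $\Omega(y_i'+W_i,e_j^*)=\gamma\delta_{ij}$. For fixed $F$ and small $b$, we can choose $\gamma$ so that $W$ is small.

Next, the sum of the $\cY_\tau(U)$ for $\tau\in[\tau_1,T]$ is dense in $\cH$. Indeed, a functional annihilating it has the form $\Omega(\cdot,p)$, where $p$ is a solution without rigid part, with data in $L^2\times H^{-1}$, and $\sS\nabla p=0$ on $(\tau_1,T)\times U$. The mollifications of $p$ in time are smooth by ellipticity. They vanish by \eqref{uc}, so $p=0$.

Approximate $Y^*-Y$ in this sum. Then correct the small error in the brackets by \eqref{corr}, using a fixed $F\subset\cY_T(U)$. We obtain an ensemble
\[
Y_q=Y+Z_1+\dots+Z_q,\qquad Z_k\in\cY_{\tau_k}(U)^N,
\]
which is close to $Y^*$, is visible at $T$, and has the brackets of $Y$. We may refine the grid by inserting zero terms. For a fine grid, $\cY_{\tau_k}(U)\cap\cY_{\tau_{k+1}}(U)$ contains the space $\cY_{\tau_k}$ of the concentric ball of half the radius. For $k<q$, apply \eqref{corr} there to $Y+Z_1+\dots+Z_k$. This gives an ensemble $Y_k$ with the brackets of $Y$, visible at $\tau_k$ and at $\tau_{k+1}$. Put $Y_0=Y$.

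Choose a finite dimensional symplectic $F\subset\cY_{\tau_k}(U)$ which contains the entries of $Y_k-Y_{k-1}$, and in which the projections of both ensembles are linearly independent. These projections have equal brackets. By Witt's extension theorem, some $\mathsf g_k\in\mathrm{Sp}(F)$ maps $Y_{k-1}$ to $Y_k$.
\end{proof}

\subsection{How to obtain free ensembles}
A {\it probe} is a regular smooth curve $\gamma:[0,1]\to\R\times U$, together with a smooth map $e:[0,1]\to\E$ such that $Be\neq0$ along $\gamma$. The {\it trace} of $x$ on it is the function $Be:Dx(\gamma)\in C[0,1]$. A {\it compact family} of probes is one which depends smoothly on a parameter in a compact subset of a manifold. An ensemble is free exactly when all its combinations have non-zero trace on all probes of a certain compact family.

A ray arriving at a point of a probe is {\it transversal} to it if $\zeta(\dot\gamma)\neq0$ and $Be:E\neq0$ there. By analyticity and the spanning properties, this holds for an open dense set of directions of arrival.

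\begin{lem}\label{beam}
Let a short ray go from $z'=(t',s')$ to a probe, transversally.
\begin{itemize}[leftmargin=22pt]
\item[(1)] Let $x$ be a smooth solution with $BE:Dx\ne0$ at $z'$, where $E$ is the strain of the ray. Then the derivative of the trace of $x$ with respect to variations of the control supported in any neighbourhood of $z'$ has infinite rank.
\item[(2)] If there is no control and $s'\in U_1$, then the trace map has infinite rank on $\cY_{t'}(U_1)$.
\end{itemize}
\end{lem}

\begin{proof}
Let $\varphi$ be a phase carrying the ray, and normalise $X$ by $\Div X=0$. In (1) take the variation $\la^{-1}b\sin\la\varphi$, where $b\ge0$ is a bump function at $z'$. By linear geometric optics \cite{La}, the first variation $y$ of $x$ satisfies
\[
Dy=\alpha E\cos\la\varphi+O(1/\la),\qquad 2X\alpha=-b\,BE:Dx ,
\]
uniformly near the ray. The amplitude $\alpha$ is non-zero at the end of the ray. By transversality, on a small subinterval the traces tend to $0$ weakly but not strongly in $L^2$ as $\la\to\infty$. So they span an infinite dimensional space.

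In (2) take a geometric optics solution along the ray with data supported near $s'$. Its second time derivative lies in $\cY_{t'}(U_1)$ by the equation. After normalisation, the same argument applies to it.
\end{proof}

We combine this with the following standard form of transversality.

\begin{lem}\label{avoid}
Let $V$ be a vector space and $\Lambda$ a compact subset of a manifold. Let $\Psi(v,\varpi)\in C[0,1]$ be smooth near $\{0\}\times\Lambda$ whenever $v$ is restricted to a finite dimensional subspace of $V$. Suppose that $\p_v\Psi(0,\varpi)$ has infinite rank for all $\varpi\in\Lambda$. Then some finite dimensional subspace contains arbitrarily small $v$ such that $\Psi(v,\varpi)\neq0$ for all $\varpi\in\Lambda$.
\end{lem}

\begin{proof}
Let $m$ be the dimension of the manifold. By compactness, there is a finite dimensional $V_0$ on which the rank exceeds $m$ for all $\varpi$. Near $\{0\}\times\Lambda$, the zeros of $\Psi$ then lie in finitely many submanifolds of codimension $m+1$. Their projections to $V_0$ have measure zero.
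\end{proof}

Let $\mathcal B$ be the set of smooth $v$, supported in $[0,T_1]\times\overline U$ and with $|v|<\frac12$, for which no combination of the controlled solutions with data $y_i$ has $\sS\nabla x_{\mathbf c}\equiv0$ on $(0,T_o)\times U$. It is open for the $C^\infty$ topology, and $0\in\mathcal B$ by \eqref{uc}.

\begin{lem}\label{read}
Let $\Gamma$ be a compact family of probes in $(T_1,T_1+h)\times U$. For a dense open set of $v\in\mathcal B$, every combination has non-zero trace on every probe of $\Gamma$.
\end{lem}

\begin{proof}
Non-vanishing of the traces on a compact set of pairs $(\mathbf c,\gamma)$ is an open condition on $v$. Fix $v\in\mathcal B$ and one pair $(\mathbf c,\gamma)$. By compactness, it is enough to find a compact neighbourhood $\Lambda$ of this pair for which the condition is dense near $v$.

Choose $z_0\in(0,T_o)\times U$ and a ray leaving it with $BE:Dx_{\mathbf c}(z_0)\ne0$, and follow this ray briefly. By ($*$), a short ray reaches $\gamma$ from a point over $U$ slightly earlier than $T_1$. Since $T_1-T_o=3d_U$, these two segments can be connected by a timelike curve in $(0,T_1)\times U$. They can therefore be connected there by finitely many short rays. We get a broken ray with vertices $z_0,\dots,z_k$, where $z_k$ lies on $\gamma$.

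We define probes $\gamma_j$ through $z_j$ backwards. Let $\gamma_k$ be a small arc of $\gamma$. Given $\gamma_j$, change the direction of arrival at $z_j$ slightly, so that it is transversal. This moves the earlier vertices slightly and preserves the open condition at $z_0$. Shorten the arcs, and draw the rays with this direction of arrival and the same duration to all points of $\gamma_j$. Their starting points, with their strains $E$, form $\gamma_{j-1}$. This curve is regular, because $\zeta(\dot\gamma)$ is conserved along a family of rays.

The construction persists for all pairs in a small $\Lambda$ and all controls near $v$. We may assume that the $\gamma_j$ lie in disjoint time intervals. The traces on $\gamma_0$ are non-zero. Suppose that, after small variations supported near $z_0,\dots,z_{j-2}$, the traces on $\gamma_{j-1}$ are non-zero for all pairs in $\Lambda$. These variations do not affect the rays from $\gamma_{j-1}$ to $\gamma_j$. By Lemmas \ref{beam}(1) and \ref{avoid}, an arbitrarily small variation near $z_{j-1}$ makes all the traces on $\gamma_j$ non-zero. The case $j=k$ proves the claim.
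\end{proof}

\subsection{Conclusion}
Apply Lemma \ref{read} to one probe in $\{\tau_1\}\times U$. It gives an arbitrarily small $v\in\mathcal B$ after which the ensemble $Y$ is visible at $\tau_1$. Choose $\tau_k$, $\mathsf g_k$ and $Y_k$ by Lemma \ref{plan}, and let $h'<h$ be a positive lower bound for the steps. Take a concentric ball $U_1\Subset U$ so large that:
\begin{itemize}[leftmargin=12pt]
\item[--] $\mathsf g_k\in G_{\tau_k}(U_1)$, and no combination of $Y_k$ is orthogonal to $\cY_{\tau_k}(U_1)$;
\item[--] the geodesics in ($*$) lie in $U_1$ at all times in $[h'/2,h]$.
\end{itemize}
Fix $U_1\Subset U'\Subset U''\Subset U$. For each $k$, fix a slab $t_0<t_1<t_2=\tau_k$, thinner than $h'/2$, to which Lemma \ref{many} and \eqref{kick} apply.

By Lemma \ref{read}, a small change of $v$ turns $Y$ into a nearby ensemble $Y_0'$ which is free in the first slab. Suppose that $Y_{k-1}'$ has been constructed close to $Y_{k-1}$, with $k<q$. Then there are $e_1,\dots,e_N\in\cY_{\tau_k}(U_1)$ such that each combination $y$ of $\mathsf g_kY'_{k-1}$ has $\Omega(y,e_i)\ne0$ for some $i$. Put $\mathsf t_e(y)=y+\Omega(y,e)e$, and consider
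\[
\mathsf g^Z=\prod_i\mathsf t_{e_i+Z_i}\mathsf t_{e_i}^{-1}\in G_{\tau_k}(U_1),\qquad Z\in\cY_{\tau_k}(U_1)^N .
\]
At $Z=0$, the derivative of $\mathsf g^Zy$ in the direction $Z_i$ is $\Omega(y,e_i)Z_i$ modulo $\R e_i$. By the choice of $U_1$, every probe in the next slab is reached transversally by a short ray from $\{\tau_k\}\times U_1$. So Lemmas \ref{beam}(2) and \ref{avoid} give arbitrarily small $Z$ for which $Y'_k=\mathsf g^Z\mathsf g_kY'_{k-1}$ is free in the next slab. At the last step put $Y_q'=\mathsf g_qY'_{q-1}$. It is as close to $Y_q$ as we wish.

By \eqref{kick} and Lemma \ref{many}, there are controls $v_k$ in the $k$-th slab, with $\|v_k\|_\mu$ arbitrarily small, which carry $Y'_{k-1}$ arbitrarily close to $Y'_k$. We choose them in the order $k=q,\dots,1$. When $v_k$ is chosen, the later propagators are fixed bounded operators on $\cH$. So its error can be made as small as we wish at time $T$. The control $v+v_1+\dots+v_q$ proves (a). \qed

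\subsection{Sharpness}

\begin{prop}\label{sharp}
In the scalar case, {\rm(b)} does not imply {\rm(a)} in Theorem \ref{main2}, even for $N=1$, in either of the following situations:
\begin{itemize}[leftmargin=22pt]
\item[(1)] $T<4R_o$ and $U$ is small enough;
\item[(2)] $\rho=1$, $\sS=I$, $\mu(h)=h|\log h|$, and $T$, $U$ are arbitrary.
\end{itemize}
\end{prop}

\begin{proof}
(1) Let $x,p\in\cH$ be non-zero smooth uncontrolled solutions whose data, at times $T/4$ and $3T/4$ respectively, are supported close to a point at distance $R_o$ from $s_o$. Then $x=0$ on $[0,T/2]\times U$ and $p=0$ on $[T/2,T]\times U$. For any control in $U$, $x$ remains a solution up to time $T/2$ and $p$ remains one after $T/2$. Conservation of the bracket gives $\Omega(\Phi_ux,p)=\Omega(x,p)$. So the states reachable from $x$ lie in a closed affine hyperplane.

(2) We use \cite[Thm.~2.6 and Rem.~2.7]{CM}, transferred to the torus by finite propagation speed. If the log-Lipschitz norm of $u$ is small in terms of $T$, the solution of $y_{tt}-\dv((1+u)\nabla y)=f$ with zero data satisfies
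\[
\sup_{t\le T}\|y(t)\|_{H^{1/2}}\le c\int_0^T\|f\|_{H^{-1/4}}\,dt .
\]
Take $f=\dv(u\nabla x)$, with $x$ the uncontrolled solution. The right side is at most $c\|u\|_\mu$. So in (a) the final displacement can only be $x(T)$.
\end{proof}

\section{The proofs of Lemmas \ref{one} and \ref{many}}\label{lemmas}

The two lemmas are proved together. For Lemma \ref{one} we take $N=1$ and $G=Dx(z_o)$ in Lemma \ref{phases}, so that $x$ is free in every small cylinder about $z_o$. We take this cylinder inside $\cO$, with $t_1<t_o<t_2$, and put $\cO'=(t_1,t_2)\times U'$. We set $\eta=0$ until the end.

The construction has $\nu$ rounds. The integer $\nu$ is fixed in \S\ref{end}, in terms of $N$, the medium and the objects of Lemma \ref{phases} alone. In particular it does not depend on $U$.

\subsection{Profiles}
A {\it profile} is a real trigonometric polynomial in $\theta\in(\R/2\pi\mathbb Z)^M$ with coefficients smooth in $z$. Its mean in $\theta$ is denoted by $\av{\cdot}$. A Fourier mode $\mathbf n\neq0$ is {\it axial} if it has one non-zero entry, and {\it mixed} otherwise. Under the substitution $\theta=\la\varphi(z)$, the gradient $D$ corresponds to
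\[
\bD=D+\la\sum_a\zeta_a\p_{\theta_a}.
\]
Let $\bP_v$ be the operator obtained from $P_v$ in this way, and put $\bP=\bP_0$.

All the profiles below have degree bounded in terms of $N$, $M$ and $\nu$. By Lemma \ref{phases}(3), we can take $U$ and $h_o$ so small that $Q(\sum n_a\zeta_a)$ is invertible on the closed cylinder for all the mixed modes which occur. This is the smallness required of $U$.

We write $F=O(m)$, for a positive weight $m$, if each derivative of $F$ in $(z,\theta)$ is bounded by $c\,m|\log\ve|^k$. Here $c$ and $k$ may depend on the derivative, but not on $\ve$ or on $\la\ge\ve^{-3}$.

For an $\R^n$-valued profile $R$, let $R^a(z,\theta_a)$ be the scalar product of $r_a$ with the sum of the axial terms of $R$ in $\theta_a$. Put $\Pi R=\sum_aR^ar_a/|r_a|^2$. On the mode $\mathbf n$, the term of order $\la^2$ in $\bP$ is $-\la^2Q(\sum n_a\zeta_a)$. This gives two facts.
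\begin{itemize}[leftmargin=26pt]
\item[(F1)] If $R=O(m)$, $\av R=0$ and $\Pi R=0$, then there is $w=O(m/\la^2)$, with the same modes and support as $R$, such that $\bP w=-R+O(m/\la)$.
\item[(F2)] If $w=\sum_a\alpha_a(z,\theta_a)r_a=O(m/\la)$ has mean zero, then $\bP w=O(m)$ is axial and $(\bP w)^a=2\la X_a\p_{\theta_a}\alpha_a+O(m/\la)$.
\end{itemize}
The second follows from the identity
\[
r_a\cdot\Div(\alpha CE_a)+CD(\alpha r_a):E_a=2X_a\alpha+\alpha\Div X_a .
\]
Finally, put $f_k(\vartheta)=\sqrt2\cos k\vartheta$ and $F_k(\vartheta)=\sqrt2\,k^{-1}\sin k\vartheta$, for $1\le k\le N$. Then $F_k'=f_k$, $\av{f_if_k}=\delta_{ik}$ and $\av{F_if_k}=0$.

\subsection{Marking the members of the ensemble}\label{seed}
Take $\psi_2\in C_c^\infty(U'')$ with $0\le\psi_2\le1$ and $\psi_2=1$ on $U'$. Take $\chi_1\in C_c^\infty(U'')$ equal to $1$ near $\supp\psi_2$. Extend $\chi_1$ from time $t_1$ as a constant along the rays of $X_a$, and call the extension $\chi_a$. We decrease $h_o$ so that, in the slab $[t_0,t_2]$:
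\begin{itemize}[leftmargin=12pt]
\item[--] $\chi_a=1$ near $[t_1,t_2]\times\supp\psi_2$;
\item[--] all broken rays of the $X_a$ which meet some $\supp\chi_b$ stay over a compact subset of $U$;
\item[--] $(t_2-t_0)\sup|\nabla\psi_2|\le1$.
\end{itemize}

Put $q_{ai}=BE_a:Dx_i$. By freeness and compactness, there is a cut-off $\chi_0\in C_c^\infty(t_0,t_1)$ for which the Gram matrices $\mathsf G^a_{il}=\int\chi_0q_{ai}q_{al}\,dt$, computed along the rays in $\supp\chi_a$, are invertible. Define
\[
b_{ak}=-2\,dt(X_a)\,\chi_0\chi_a\sum_l(\mathsf G^a)^{-1}_{kl}q_{al},\qquad v^0=\frac\ve\la\sum_{a,k}b_{ak}F_k(\theta_a).
\]
Let $\alpha_{aik}$ solve $2X_a\alpha_{aik}=-b_{ak}q_{ai}$ and vanish at $t_0$. Then $\alpha_{aik}=\chi_a\delta_{ik}$ for $t\ge t_1$. Start from the profiles
\[
x_i+\frac\ve\la\sum_{a,k}\alpha_{aik}F_k(\theta_a)r_a .
\]
By (F2), their residuals $R$ under $\bP_{v^0}$ are $O(\ve)$, and $\av R$ and $\Pi R$ are $O(\ve^2)$. One application of (F1) makes them $O(\ve^2)$.

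A residual $R=O(\delta)$ is improved by three corrections. We remove $\av R$ by a $\theta$-independent term of size $O(\delta)$, solving the Cauchy problem for $P$ from $t_0$. We remove $\Pi R$ by an axial term of size $O(\delta/\la)$, solving the transport equations of (F2) from $t_0$. We remove the rest by (F1). Since $v^0=O(\ve/\la)$, the new residual is $O(\ve\delta)$.

After finitely many repetitions we obtain profiles $\bar x_i^0(z)+w_i^0(z,\theta)$, with $\av{w_i^0}=0$. They equal $x_i$ near $t_0$, and their residuals $R^0_i$ are $O(\ve^{\nu+2})$. We have $\bar x_i^0=x_i+O(\ve)$ and $w_i^0=O(\ve/\la)$, and $w_i^0$ is supported over a compact subset of $U$. Mean and mixed residuals arise only from products with $v^0$. So for $t\ge t_1$ we have $P\bar x_i^0=0$, the profile $w_i^0$ is axial, and
\begin{equation}\label{carrier}
w_i^0=\frac\ve\la\sum_aF_i(\theta_a)r_a+O(\ve^2/\la)\qquad\text{near }[t_1,t_2]\times\supp\psi_2 .
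\end{equation}

\subsection{An algebraic sublemma}
Let $\av\cdot_a$ be the mean over all angles except $\theta_a$. For a mixed scalar profile $V$, and for a family $\varrho=(\varrho_{ai}(\theta_a))$ of trigonometric polynomials with mean zero, put
\[
(\mathcal TV)_{ai}=\p_{\theta_a}\Big\langle V\sum_b\beta_{ab}f_i(\theta_b)\Big\rangle_a,\qquad
\Delta_{ij}(\varrho)=\sum_a\av{F_j\varrho_{ai}-F_i\varrho_{aj}} .
\]

\begin{sublem}\label{alg}
There is a linear map $\varrho\mapsto V[\varrho]$ into the mixed profiles such that $\mathcal TV[\varrho]-\varrho$ is a fixed linear function of $\Delta(\varrho)$. Its coefficients are constant multiples of the $\beta_{ab}^{-1}$, and it raises the degree by at most $N$.
\end{sublem}

\begin{proof}
We prescribe the primitives $\eta_{ai}$ of $\varrho_{ai}$ with mean zero. Let $a\neq b$, and let $H$ be orthogonal to $1,f_1,\dots,f_N$. The profile $\beta_{ab}^{-1}H(\theta_a)f_k(\theta_b)$ contributes $H$ to $\eta_{ak}$ and nothing to the other primitives.

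It remains to obtain the matrices $T^a_{ij}=\av{\eta_{ai}f_j}$. The profile
\[
\beta_{ab}^{-1}\sum_{i,j}S_{ij}f_j(\theta_a)f_i(\theta_b)
\]
contributes $S$ to $T^a$, its transpose $S^{\mathsf T}$ to $T^b$, and nothing else. Using the pairs $(a,1)$, we obtain $T^a$ for all $a\ge2$. On the first axis we still need
\[
S'=T^1-\sum_{a\ge2}(T^a)^{\mathsf T}.
\]
If $S$ is the symmetric part of $S'$, we obtain it by using $S/2$, $S/2$ and $-S/2$ on the pairs $(1,2)$, $(1,3)$ and $(2,3)$. What is left is the antisymmetric part of $S'$. It equals that of $\sum_aT^a$, which is $-\Delta(\varrho)/2$ after an integration by parts.
\end{proof}

\subsection{The iteration}\label{iteration}
We now work on $[t_1,t_2]$. Put $\sigma_1=\kappa\sigma$ for Lemma \ref{one}, and $\sigma_i=\sigma[\bar x_i^0]$ for Lemma \ref{many}. In both cases $\sigma_i/\kappa$ is bounded in $C^\infty$. Let $\bar x_i$ solve $P\bar x_i=-\Div\sigma_i$ and equal $\bar x_i^0$ near $t_1$. These mean fields will not be changed again.

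Let $\psi=\psi_1(t)\psi_2(s)$, where $\psi_1\in C_c^\infty(t_1,t_2)$ rises monotonically to $1$ and then falls monotonically to $0$. We choose it so that $\psi=1$ on a fixed open cylinder containing the supports of the $\sigma_i$. Then
\begin{equation}\label{three}
\int\sup_s|D\psi|\,dt\le3 .
\end{equation}
The function $\sigma_j:D\bar x_i-\sigma_i:D\bar x_j$ has integral zero. For $N=1$ it vanishes, and in Lemma \ref{many} this follows from reciprocity and \eqref{stokes}. By the Poincar\'e lemma with compact supports, there are vector fields $J^1_{ij}=-J^1_{ji}=O(\kappa)$, supported where $\psi=1$, with
\begin{equation}\label{J1}
\Div J^1_{ij}=\sigma_j:D\bar x_i-\sigma_i:D\bar x_j .
\end{equation}

We prescribe the size of the strain of the waves to be
\[
A=\ve^{1-4\psi},\qquad\text{and we put}\quad\hat A=1+A .
\]
Since $A\ge\ve$ and $\la^{-1}\le\ve^3$,
\begin{equation}\label{weights}
\hat A/\la\le2\ve^2A,\qquad\hat A^2/\la\le4\ve A^2 .
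\end{equation}
We look for profiles $v$ and $w_i$ of mean zero, with $v=0$ and $w_i=w_i^0$ outside $\supp\psi$, such that on $\supp\psi$:
\begin{itemize}[leftmargin=26pt]
\item[(I)] $w_i=\la^{-1}A\sum_aF_i(\theta_a)r_a+O(\ve A/\la)$, and the mixed part of $w_i$ is $O(\hat A/\la^2)$;
\item[(II)] $v=O(1/\la)$, and the axial part of $v$ is $O(A/\hat A\la)$.
\end{itemize}
Let $\Sigma_i=(C+vB)\bD(\bar x_i+w_i)$. From (I), (II) and \eqref{weights} we get
\begin{equation}\label{lead}
\bD w_i=A\sum_af_i(\theta_a)E_a+O(\ve A),\qquad
\Sigma_i-\av{\Sigma_i}=A\sum_af_i(\theta_a)CE_a+O(\ve A).
\end{equation}
The {\it currents} of the waves are the vector fields $J_{ij}=\av{w_j\cdot\Sigma_i-w_i\cdot\Sigma_j}$. Let $J_{ij}^0$ be those of $w^0$, for $v=0$. We follow three errors, all supported in $\supp\psi$:
\begin{align*}
R_i&=\bP_v(\bar x_i+w_i)-\av{\bP_v(\bar x_i+w_i)}-(A/\ve)R_i^0,\\
m_i&=\av{vB\bD w_i}-\sigma_i,\\
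\mathsf j_{ij}&=J_{ij}-J^0_{ij}-J^1_{ij}.
\end{align*}

These errors are not independent. The expression $\Sigma_i:\bD(\bar x_j+w_j)$ is symmetric in $i,j$. So the Leibniz rule gives
\begin{multline*}
\av{w_j\cdot\bP_v(\bar x_i+w_i)-w_i\cdot\bP_v(\bar x_j+w_j)}\\
=\Div J_{ij}+(\sigma_i+m_i):D\bar x_j-(\sigma_j+m_j):D\bar x_i .
\end{multline*}
For $v=0$ and $w=w^0$, this shows that $\Div J^0_{ij}=O(\ve^{\nu+3}/\la)$. With \eqref{J1} we obtain
\begin{equation}\label{compat}
\av{w_j\cdot R_i-w_i\cdot R_j}=\Div\mathsf j_{ij}+m_i:D\bar x_j-m_j:D\bar x_i+O(\ve^{\nu+1}A^2/\la).
\end{equation}

We say that the errors are {\it of level} $\delta$ if, respectively,
\[
R_i=O(\delta A),\qquad m_i=O(\delta A^2/\hat A\la),\qquad\mathsf j_{ij}=O(\delta A^2/\la).
\]

\smallskip\noindent{\it Start.} Take $v=0$ and $w_i=\ve^{-4\psi}w_i^0$. By \eqref{carrier}, (I) and (II) hold. The commutator $R_i=[\bP,\ve^{-4\psi}]w_i^0$ is of level $1$, and
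\begin{equation}\label{first}
R_i^a=8A|\log\ve|\,(X_a\psi)f_i(\theta_a)+O(\ve A).
\end{equation}
Where $\psi=1$ we have $\kappa=A/\la$ and $A=\ve^{-3}$. So $m_i=-\sigma_i$ is of level $1$, and $J^1$ is of level $\ve$. Since $\av{F_jf_i}=0$, the leading terms of $J$ and $J^0$ vanish. Hence $\mathsf j$ is of level $\ve$.

\smallskip
Suppose that all errors are of level $\delta=\ve^k$, with $0\le k<\nu$. The following four steps bring them to level $\ve\delta$. Each correction is pointwise linear in an error, so it is supported in $\supp\psi$.

\smallskip\noindent{\it Step 1: the currents.} This step is omitted if $\delta=1$. Since the $X_a$ span, there are $c^a_{ij}=-c^a_{ji}=O(\delta)$ with $4\la^{-1}A^2\sum_ac^a_{ij}X_a=\mathsf j_{ij}$. Add to $w_i$ the term
\[
\la^{-1}A\sum_{a,l}c^a_{il}f_l(\theta_a)r_a .
\]
This preserves (I), because $\delta\le\ve$. By (I) and \eqref{lead}, the change of $J_{ij}$ is
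\[
2\la^{-1}A^2\sum_a(c^a_{ji}-c^a_{ij})X_a+O\big((\ve\delta+\delta^2)A^2/\la\big).
\]
So $\mathsf j$ becomes of level $\ve\delta$. By (F2) and (II), $R$ stays of level $\delta$. Only the axial part of $v$ contributes to the change of $m$, so by (II) $m$ stays of level $\delta$.

\smallskip\noindent{\it Step 2: the mean stresses.} The $m_i$ take values in the range of $B$. So there are $c_{ai}=O(\delta A/\hat A\la)$ with $A\sum_ac_{ai}BE_a=-m_i$. Add $\sum_{a,l}c_{al}f_l(\theta_a)$ to $v$. This preserves (II), and by \eqref{lead} $m$ becomes of level $\ve\delta$. Since $\bD(\bar x_i+w_i)=O(\hat A)$, the change of $R$ is $O(\delta A)$ and that of $\mathsf j$ is $O(\delta A^2/\la^2)$. Their levels are preserved.

\smallskip\noindent{\it Step 3: the resonant residuals.} Put $\varrho_{ai}=R_i^a$. The right side of \eqref{compat} is now $O(\ve\delta A^2/\la)$. By (I), the left side is $\la^{-1}A\,\Delta_{ij}(\varrho)+O(\ve\delta A^2/\la)$. Hence
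\[
\Delta(\varrho)=O(\ve\delta A).
\]
Add to $v$ the mixed profile $v'=-V[\varrho]/(\la A)=O(\delta/\la)$. This preserves (II). The product of $v'$ with $BD\bar x_i$ contributes to $R_i$ only mixed terms, of size $O(\delta)$. Its product with $B\bD w_i$ contributes $O(\delta A)$. By \eqref{lead}, it changes $R_i^a$ by $-(\mathcal TV[\varrho])_{ai}+O(\ve\delta A)$. Sublemma \ref{alg} therefore gives
\[
\Pi R_i=O(\ve\delta A),\qquad R_i=O(\delta\hat A).
\]
Only the mixed part of $w_i$ contributes to the change of $m_i$, which is thus $O(\delta\hat A/\la^2)$. The change of $\mathsf j$ is $O(\delta A\hat A/\la^2)$. By \eqref{weights}, both are of level $\ve\delta$.

\smallskip\noindent{\it Step 4: the other residuals.} Remove $R_i-\Pi R_i$ by (F1). The correction to $w_i$ is $O(\delta\hat A/\la^2)$, so it preserves (I). The new $R_i$ is $O(\ve\delta A)+O(\delta\hat A/\la)$. The changes of $m$ and $\mathsf j$ are $O(\delta\hat A/\la^2)$ and $O(\delta\hat A^2/\la^2)$. By \eqref{weights}, all three errors are now of level $\ve\delta$.

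\subsection{From profiles to exact solutions}\label{end}
We stop after $\nu$ rounds. We join the resulting profiles to those of \S\ref{seed}, with which they agree near $t_1$, and put $\theta=\la\varphi(z)$. This gives a control $v\in C_c^\infty((t_0,t_2)\times U)$ and approximate solutions $\bar x_i+w_i$. For $t\ge t_1$ the mean of the residual is $\Div m_i$. Since $A\le\ve^{-3}$, on the whole slab
\begin{equation}\label{res}
|P_v(\bar x_i+w_i)|\le c\,\ve^{\nu-4}.
\end{equation}

We next estimate $v$ without hidden logarithms. The term $v^0$ and the terms of all rounds after the first are $O(\ve/\la)$. In the first round, the term of Step 2 is bounded with its derivatives by $c/\la$, because $A$ is constant on the support of $\sigma_i$. It changes the coefficients of $R_i^a$ by at most $cA$. By \eqref{first} and Step 3, the profile of $v$ is therefore
\[
\la^{-1}\Big(|\log\ve|\sum_a(X_a\psi)\,V_a(z,\theta)+V'\Big).
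\]
Here $V'=O(1)$ has bounded coefficients, and the $V_a$ are fixed profiles determined by $N$ and the $\beta_{ab}$. This proves \eqref{size} and, more precisely,
\[
|Dv|\le c_0|\log\ve|\,|D\psi|+c ,
\]
where $c_0$ depends only on $N$ and the objects of Lemma \ref{phases}. By \eqref{three}, the exponential factor in \eqref{energy} is at most $c\,\ve^{-3c_0c_1}$. We fix
\[
\nu>3c_0c_1+5 .
\]
Then \eqref{energy} and \eqref{res} give
\begin{equation}\label{close}
\sup_{t_0\le t\le t_2}\|(x_i^\ve-\bar x_i-w_i)(t)\|_e\le c\,\ve .
\end{equation}

At time $t_2$ we have $w_i=w_i^0$, whose energy norm tends to $0$. In Lemma \ref{many}, $\bar x_i\to\tilde x_i$ in $C^\infty$ by continuity of the feedback. This proves that lemma.

In Lemma \ref{one}, the two bounds follow from (I), \eqref{lead} and \eqref{close} in the slab, and from \eqref{energy} after it. By \eqref{close} and \eqref{size}, $vBDx^\ve$ differs from the profile $vB\bD(\bar x+w)$, evaluated at $\theta=\la\varphi$, by $o(\kappa)$ in $L^2$. The mean of this profile is $\kappa\sigma+o(\kappa)$. Its oscillating part is $O(\kappa)$, and the phases $\sum n_a\varphi_a$ which occur in it have no critical points. One integration by parts shows that its pairing with a test function is $o(\kappa)$. This is the required limit.

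Finally, for $|\eta|\le\ve$ we perform the same construction with $C+\eta\chi B$ in place of $C$. We solve the eikonal and transport equations with the same initial values and normalisations. Then $\varphi_a$, $r_a$ and the reference solution depend smoothly on $\eta$. We have used only finitely many open conditions on a compact cylinder, so all the estimates are uniform for small $\eta$. \qed

\section{Suggested investigations}\label{last}

\subsection{Nonlinear continua}
Our variations create strains of size $\ve^{-3}$, which a linear medium carries without distortion. In a genuinely nonlinear medium such waves should form shocks. It would be interesting to know whether this loss restores non-singular optimal controls, and whether linearly degenerate media behave as in Theorem \ref{main1}.

\subsection{Lagrangians of higher order}
The identity \eqref{compat} comes from the boundary term in Stokes' Theorem, so it has an analogue for the Poincar\'e--Cartan forms of Lagrangians of any order. To extend our results in that direction, one would need a version of \eqref{energy} with a polynomial loss for oscillating coefficients. The case $d=1$, which includes the model of \cite{CGS} with a controlled stiffness, requires a substitute for Sublemma \ref{alg} with only two phases.

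\begin{thebibliography}{99}

\bibitem{BPP} K. Beauchard, T. Perrin and E. Pozzoli, {\it Approximate controllability of a bilinear wave equation and minimum time}, arXiv:2601.19544.

\bibitem{CGS} F. Cardin, C. Giannotti and A. Spiro, {\it On the Pontryagin Maximum Principle under differential constraints of higher order}, arXiv preprint, October 2021.

\bibitem{ChS} A. Chambolle and F. Santosa, {\it Control of the wave equation by time-dependent coefficient}, ESAIM Control Optim. Calc. Var. {\bf 8} (2002), 375--392.

\bibitem{CKT} C. Clason, K. Kunisch and P. Trautmann, {\it Optimal control of the principal coefficient in a scalar wave equation}, arXiv:1912.08672.

\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo, {\it Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps}, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) {\bf 6} (1979), 511--559.

\bibitem{CM} F. Colombini and G. M\'etivier, {\it The Cauchy problem for wave equations with non Lipschitz coefficients}, arXiv:math/0611426.

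\bibitem{Co} J.-M. Coron, {\it Control and Nonlinearity}, Amer. Math. Soc., 2007.

\bibitem{DS} C. De Lellis and L. Sz\'ekelyhidi Jr., {\it The Euler equations as a differential inclusion}, Ann. of Math. {\bf 170} (2009), 1417--1436.

\bibitem{Ge} W. Ge et al., {\it Trapped ion quantum information processing with squeezed phonons}, Phys. Rev. Lett. {\bf 122} (2019), 030501.

\bibitem{Gr} M. Gromov, {\it Partial Differential Relations}, Springer, 1986.

\bibitem{HMR} J. K. Hunter, A. Majda and R. Rosales, {\it Resonantly interacting, weakly nonlinear hyperbolic waves. II. Several space variables}, Stud. Appl. Math. {\bf 75} (1986), 187--226.

\bibitem{LL} C. Laurent and M. L\'eautaud, {\it Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves}, arXiv:1506.04254.

\bibitem{La} P. D. Lax, {\it Asymptotic solutions of oscillatory initial value problems}, Duke Math. J. {\bf 24} (1957), 627--646.

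\bibitem{Lu} K. A. Lurie, {\it An Introduction to the Mathematical Theory of Dynamic Materials}, Springer, 2007.

\bibitem{MMP} F. Maestre, A. M\"unch and P. Pedregal, {\it Optimal design under the one-dimensional wave equation}, Interfaces Free Bound. {\bf 10} (2008), 87--117.

\bibitem{Po} E. Pozzoli, {\it Small-time global approximate controllability of bilinear wave equations}, arXiv:2305.11794.

\bibitem{Ta} D. Tataru, {\it Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem}, Comm. Partial Differential Equations {\bf 20} (1995), 855--884.

\end{thebibliography}
\end{document}
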